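# The Price of Rectangularity in Robust Capacity Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a robust dynamic program, Nature may choose a new distribution at every stage and state, although the modeler is often uncertain about one fixed distribution. We determine what this freedom costs in single-resource capacity control with unit demands, observed bounded rewards and a closed, time-invariant uncertainty set. When capacity is proportional to the horizon $N$, we compute the cost up to $o(\sqrt N)$ for every such set. With finitely many fares, the cost is either bounded, or asymptotic to an explicit multiple of $\log N$, or asymptotic to an explicit multiple of $\sqrt N$. For any fixed set of class probabilities and almost all fares, it is bounded uniformly in horizon and capacity. Both unbounded cases occur for mean-variance uncertainty sets. With continuous rewards, the order $N^{1/3}$ also occurs.

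**Keywords:** robust dynamic programming; rectangularity; revenue management; multisecretary problem

## 1. INTRODUCTION

Robust dynamic programming is tractable because of rectangularity: Nature's choice at one stage and state does not restrict its other choices. In inventory problems, however, the uncertain quantity is usually a single demand distribution. The rectangular model then protects the controller against a stronger opponent than the one intended.

Turgay et al. [15] use one uncertainty set for all states, since event probabilities are estimated globally, and prove that threshold policies remain optimal. Yet in their capacity control example, Nature's optimal distribution changes with both inventory and time. We ask how much Nature gains from these changes. That is, we compare the rectangular value with the best guarantee against a Nature that commits to one distribution. We call the difference the *price of rectangularity*.

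The robust Bellman recursion is due to Iyengar [7] and Nilim and El Ghaoui [12]. They also compare time-varying and stationary opponents, but their stationary opponent still chooses state by state. Wiesemann et al. [17] show that nonrectangular problems are intractable in general, and Xin and Goldberg [18] study the time consistency of robust inventory models with moment constraints. Boshuizen and Hill [3] and Kleer and van Leeuwaarden [8] solve the robust selling problem for one unit, where the mean-variance worst case changes in every period.

With a known distribution, our model is the multisecretary problem. Its regret against hindsight is bounded for finite support [1], logarithmic for regular densities [4, 10], and can be larger when the support has gaps [2, 19]. For finite support, bounded regret is also attainable when the fixed distribution is unknown [9]. The nominal recursion is driven by a convex function of the marginal value. In the robust recursion this function is a minimum of convex functions, and our results come from its lack of convexity.

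The recursion is a monotone scheme for a conservation law, and related effects are known in that field. Henkin [5] and Henkin and Polterovich [6] study wave trains and their shifts, including logarithmic ones. Tang et al. [14] obtain fractional convergence rates for nonconvex fluxes, and Panov [13] studies self-similar solutions of degenerate diffusion equations. Our main tool, comparison with approximate solutions, is classical there. It appears in resource allocation as Bellman inequalities [16] and Bellman certificates [19].

Our contributions are as follows: (1) We find the exact $\sqrt N$ terms of the rectangular and static values for an arbitrary closed uncertainty set, and decide when they agree. (2) For finitely many fares, we show that the price has exactly three possible orders and give the leading constants of the unbounded ones. (3) For any fixed set of class probabilities, we show that the price is uniformly bounded for almost all fares. By (3), the threshold policy of [15], which does no learning, is typically within a constant of the best history-dependent policy for the static problem. By (1) and (2), this fails for mean-variance sets.

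Sections 2 and 3 introduce the models. Section 4 treats general uncertainty sets, and Section 5 treats finitely many fares. Section 6 gives examples. Section 7 concludes and exhibits the order $N^{1/3}$.

## 2. NOMINAL CAPACITY CONTROL MODEL

A controller has $x$ units and $n$ periods to go. In each period a request for one unit arrives, with a reward $R\in[0,1]$ drawn independently from a distribution $p$. A zero reward represents no arrival. The controller observes $R$ and accepts or rejects the request. Put
$$H_p(u)=E_p(R-u)^+\quad(u\in\mathbb R),\qquad \Delta v(x)=v(x)-v(x-1).$$
The optimal value satisfies
$$v^p_{n+1}(x)=v^p_n(x)+H_p(\Delta v^p_n(x)),\qquad v_0^p(x)=\min(x,0).$$
We have set $v_n^p(x)=x$ for $x\le0$. Since $H_p(1)=0$, the recursion then holds on all of $\mathbb Z$.

Throughout, $C$ and $c$ denote positive constants that do not depend on the horizon or the capacity, and $B_n^q$ is a binomial$(n,q)$ variable.

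## 3. TWO ROBUST COUNTERPARTS OF THE NOMINAL MODEL

Let $\mathcal P$ be a nonempty, weakly closed set of distributions on $[0,1]$. It is compact in the metric $\max_{[0,1]}|H_p-H_{p'}|$, which we use below. The function $H=\min_{p\in\mathcal P}H_p$ is nonincreasing and 1-Lipschitz.

The *rectangular value*, as in [15, Theorem 1], is given by
$$w_{n+1}=Sw_n,\qquad Sw(x)=w(x)+H(\Delta w(x)),\qquad w_0(x)=\min(x,0).\tag{1}$$
The *static value* is $s_N(x)=\sup_\pi\inf_{p\in\mathcal P}V_N^{\pi,p}(x)$. Here $\pi$ ranges over history-dependent randomized policies, and $V_N^{\pi,p}$ is the expected revenue when all rewards are drawn from $p$. The price of rectangularity is
$$\Gamma_N(x)=s_N(x)-w_N(x).$$
We also use the fluid value $f_n(x)=\min_{u\in[0,1]}\{ux+nH(u)\}$.

For a capacity ratio $\rho\in[0,1]$, define
$$g=\min_{u\in[0,1]}\{H(u)+\rho u\},\qquad G(u)=H(u)+\rho u-g,\qquad \sigma^2=\rho(1-\rho),$$
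$$K=\{u\in[0,1]:G(u)=0\},\qquad K_p=\{u\in[0,1]:H_p(u)+\rho u=g\}.$$
We call $K$ the *bid price set*. Each $K_p$ is an interval, a point or empty, and $K=\bigcup_pK_p$. We write $a=\min K$, $b=\max K$ and $x_N=\lfloor\rho N\rfloor$, and $|\cdot|$ denotes Lebesgue measure.

**LEMMA 1:**

(i) If $w_{n_0}\ge U_{n_0}-A$ and $SU_n\ge U_{n+1}-\epsilon_n$ for $n_0\le n<N$, then $w_N\ge U_N-A-\sum_n\epsilon_n$. The analogous upper bound also holds.

(ii) $f_n-\sqrt n\le w_n$ on $\mathbb Z$, and $w_n\le s_n\le\inf_pv_n^p\le f_n$ for $x\ge0$.

**PROOF:** The operator $S$ preserves order and commutes with adding constants, which gives (i).

By induction, the threshold policy of (1) earns at least $w_n$ under every $p\in\mathcal P$. For $u\in[0,1]$, the function $ux+nH_p(u)$ solves the nominal recursion and dominates $v_0^p$ at $n=0$. This gives the chain in (ii).

For $x\le0$ we have $w_n(x)=x\ge f_n(x)$, and for $x\ge n$ we have $w_n(x)=nH(0)\ge f_n(x)$. Otherwise take $\rho=x/n$ and $U_t(z)=tg-E(B_t^\rho-z)^+$. Then $\Delta U_t\in[0,1]$ and $U_{t+1}=U_t+g-\rho\Delta U_t\le SU_t$. Hence $w_n(x)\ge U_n(x)\ge f_n(x)-\sqrt n$. □

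We usually apply Lemma 1 to $U_n(x)=ng+W_n(x-\rho n)$. Then $SU_n(x)-U_{n+1}(x)=\hat SW_n(y)-W_{n+1}(y)$ at $y=x-\rho(n+1)$, where
$$\hat SW(y)=(1-\rho)W(y+\rho)+\rho W(y+\rho-1)+G(d),\qquad d=W(y+\rho)-W(y+\rho-1).$$
The operator $\hat S$ preserves order and fixes the line $y\mapsto uy$ for each $u\in K$. If $W'$ is Lipschitz and $W''\ge-\omega$ on the *window* $[y+\rho-1,y+\rho]$, then
$$\hat SW(y)\ge W(y)-\sigma^2\omega/2+G(d),\tag{2}$$
with equality when $W''=-\omega$ there.

For a continuous concave $\varphi$ on a closed interval in $[0,1]$, put $\varphi^*(y)=\min_u\{uy-\varphi(u)\}$. This function is 1-Lipschitz, and $\varphi^*(0)=-\max\varphi$. If $\varphi$ is $C^2$ with $\varphi''<0$, then $V=(\varphi^*)'$ is the minimizer. It satisfies $V'=1/\varphi''(V)$ until it reaches an endpoint, and is constant beyond.

## 4. PRICE OF RECTANGULARITY FOR GENERAL UNCERTAINTY SETS

In this section $0<\rho<1$. We first expand the rectangular value and then use that expansion to treat the static value.

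### 4.1. The Rectangular Value

For $a<b$, let
$$\gamma(u,v)=\frac{(\min(u,v)-a)(b-\max(u,v))}{b-a}.$$
When $|K|>0$, consider the equation
$$\psi(u)=\int_K\frac{\gamma(u,v)}{\psi(v)}\,dv,\qquad\text{that is,}\qquad \psi\psi''=-\mathbf 1_K,\quad\psi(a)=\psi(b)=0.\tag{3}$$
We put $M(K)=\max\psi$, and $M(K)=0$ if $|K|=0$.

**LEMMA 2:** Let $|K|>0$.

(i) Equation (3) has a unique continuous solution that is positive on $(a,b)$.

(ii) $M(K)\le(b-a)/\sqrt{2\pi}$, with equality if $K=[a,b]$.

(iii) If $K'\subsetneq K$ is a closed interval, then $M(K)>|K'|/\sqrt{2\pi}$.

**PROOF:** Suppose positive functions satisfy $\psi_i\psi_i''=-\mathbf 1_{K_i}$ on an open interval, with $K_1\subseteq K_2$. Then $\psi_1-\psi_2$ is convex wherever it is positive. Hence $(\psi_1-\psi_2)^+$ is at most its larger endpoint value.

For $\eta>0$, Schauder's theorem on $\{\eta\le\psi\le\eta+1/\eta\}$ gives a solution of
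$$\psi^\eta=\eta+\int_K\gamma(\cdot,v)\,dv/\psi^\eta(v).$$
By the comparison above, $\psi^\eta$ decreases and converges uniformly as $\eta\downarrow0$. The limit solves (3) by monotone convergence, and comparison gives uniqueness.

With $\Phi$ the standard normal distribution function, $I=\Phi'\circ\Phi^{-1}$ satisfies $II''=-1$. So $(b-a)I((u-a)/(b-a))$ is the solution for $K=[a,b]$, and comparison gives (ii).

In (iii) we may assume $|K'|>0$. The solution for $K$ dominates the solution for $K'$ on $K'$, strictly at one endpoint. If they agreed at the midpoint of $K'$, so would their derivatives. They would then coincide on $K'$ by uniqueness for $\psi''=-1/\psi$, a contradiction. □

**THEOREM 1:** $w_N(x_N)=Ng-\sigma M(K)\sqrt N+o(\sqrt N)$.

**PROOF:** *Lower bound.* Let $\varphi\in C^2[0,1]$ satisfy $\varphi''<0$ everywhere and $\varphi|\varphi''|\ge1$ on $K$. Put $W_n=(\sigma\sqrt n\,\varphi)^*$, and let $u$ attain the minimum in $W_n(y)$. Then
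$$W_{n+1}(y)\le W_n(y)-\sigma(\sqrt{n+1}-\sqrt n)\varphi(u).$$
On the window, $W_n'=u+O(n^{-1/2})$. So (2) gives, uniformly in $y$,
$$\hat SW_n(y)-W_{n+1}(y)\ge G(d)+\frac{\sigma}{2\sqrt n}\Big(\varphi(u)-\frac1{|\varphi''(u)|}\Big)-o(n^{-1/2}),$$
where $d\in[0,1]$ and $d=u+O(n^{-1/2})$. For any $\delta>0$, the bracket exceeds $-\delta$ on a neighborhood of $K$. Outside that neighborhood, $G(d)$ is bounded away from zero for large $n$. The right side is therefore at least $-o(n^{-1/2})$. Lemma 1, started at a fixed large $n_0$, gives
$$w_N(x_N)\ge Ng-\sigma\sqrt N\max\varphi-o(\sqrt N).$$

We now bring $\max\varphi$ close to $M(K)$. If $a=b$, take $\varphi=\eta-(u-a)^2/(2\eta)$. If $a<b$, take
$$\varphi=\eta+\int_a^b\gamma(\cdot,v)\,\frac{e^{-j\operatorname{dist}(v,K)}}{\psi^\eta(v)}\,dv\ \ge\ \psi^\eta,$$
where $\psi^\eta=\eta$ if $|K|=0$. Extend it to $[0,1]$ as a $C^2$ function with negative second derivative, which leaves its maximum unchanged. This $\varphi$ is admissible, and it tends to $\psi^\eta$ uniformly on $[a,b]$ as $j\to\infty$. Finally let $\eta\downarrow0$.

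*Upper bound.* If $|K|=0$, Lemma 1(ii) suffices. Otherwise $G'=0$ almost everywhere on $K$. By Egorov's theorem there are compact sets $E\subset K\cap(a,b)$, with $|K\setminus E|$ arbitrarily small, such that $G(u+h)=o(|h|)$ uniformly for $u\in E$. On $[a,b]$ put
$$\varphi=\int_E\gamma(\cdot,v)\,dv/\psi(v)\ \le\ \psi,\qquad W_n=(\sigma\sqrt n\,\varphi)^*.$$
Since $\varphi$ is affine on each component of $[a,b]\setminus E$, the minimum in $W_{n+1}(y)$ is attained at some $u\in E\cup\{a,b\}$.

If $u\in\{a,b\}$, then $W_n(z)\le uz$ for all $z$, so $\hat SW_n(y)\le uy=W_{n+1}(y)$.

If $u\in E$, then $y=\sigma\sqrt{n+1}\,\varphi'(u)$. Put $\omega=\psi(u)/(\sigma\sqrt{n+1})$. For $|h|\le1$, use the point $u-\omega h$ in the minimum defining $W_n(y+h)$. Since $\varphi''\ge-1/\psi$ and $\varphi\le\psi$, Taylor's formula gives
$$W_n(y+h)\le W_{n+1}(y)+uh-\omega h^2/2+\sigma^2\omega/2+o(n^{-1/2}).$$
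Apply the equality case of (2) to this parabola. Its $d$ is within $\omega$ of $u$, so $G(d)=o(\omega)$.

In both cases $\hat SW_n\le W_{n+1}+o(n^{-1/2})$ uniformly. Lemma 1 gives $w_N(x_N)\le Ng-\sigma\sqrt N\max\varphi+o(\sqrt N)$, and $\max\varphi\to M(K)$ as $|K\setminus E|\to0$. □

**REMARK:** Equation (3) is the Legendre form of a self-similar solution of a diffusion equation whose coefficient vanishes off $K$. This is a Stefan problem of the kind studied in [13].

### 4.2. The Static Value

Against a static Nature, the controller can first locate $p$ approximately and then use the rectangular policy of a smaller set. We write $w^{\mathcal Q}$ for the rectangular value of a closed set $\mathcal Q\subseteq\mathcal P$.

**LEMMA 3:** Suppose the relative interiors of closed sets $\mathcal Q_1,\dots,\mathcal Q_J\subseteq\mathcal P$ cover $\mathcal P$. From $t_0=O(\log N)$ observed rewards one can select $j$ so that, for every true $p\in\mathcal P$, we have $p\in\mathcal Q_j$ with probability at least $1-2N^{-2}$.

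**PROOF:** Choose $\delta>0$ so that every closed ball of radius $2\delta$ in $\mathcal P$ lies in some $\mathcal Q_j$. Select the first $\mathcal Q_j$ that contains all members of $\mathcal P$ within $\delta$ of the empirical distribution. The empirical distribution function is uniformly within $\delta$ of the true one with probability at least $1-2e^{-2t_0\delta^2}$ [11]. Since $H_p(u)=\int_u^1p(R>v)\,dv$, the selection then succeeds. Take $t_0=\lceil\delta^{-2}\log N\rceil$. □

Let $\ell=\max_p|K_p|$. The maximum exists by compactness.

**THEOREM 2:** We have $s_N(x_N)=Ng-\sigma\ell\sqrt{N/(2\pi)}+o(\sqrt N)$. Consequently,
$$\lim_{N\to\infty}\frac{\Gamma_N(x_N)}{\sqrt N}=\sigma\Big(M(K)-\frac{\ell}{\sqrt{2\pi}}\Big).\tag{4}$$
The limit is zero if and only if $|K|=0$ or $K=K_p$ for some $p\in\mathcal P$.

**PROOF:** For the upper bound, apply Theorem 1 to a singleton $\{p\}$ with $K_p\neq\emptyset$ and $|K_p|=\ell$.

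For the lower bound, fix $\delta>0$. If $K_p$ is empty, a small closed neighborhood $\mathcal Q$ of $p$ has a strictly larger value of $g$. Otherwise a small closed neighborhood has the same $g$, and its bid price set lies within $\delta$ of $K_p$. In either case, Theorem 1 and Lemma 2(ii) give
$$w_N^{\mathcal Q}(x_N)\ge Ng-\sigma(\ell+2\delta)\sqrt{N/(2\pi)}-o(\sqrt N).$$
Take a finite subcover. Reject the first $t_0$ requests, select a set by Lemma 3, and follow its rectangular policy. Since $w^{\mathcal Q}_{N-t_0}\ge w^{\mathcal Q}_N-t_0$, this loses a further $O(\log N)$. Now let $\delta\downarrow0$.

The last assertion follows from Lemma 2(ii) and (iii). □

Thus a static Nature can exploit only the longest interval of bid prices belonging to one distribution, whereas a rectangular Nature exploits all of $K$.

## 5. PRICE OF RECTANGULARITY FOR FINITELY MANY FARES

We now assume, as in [15], that every $p\in\mathcal P$ is supported on fares $0=r_0<\dots<r_m=1$. Then $H$ is concave between consecutive fares. Hence $K$ is a union of fares and of whole intervals between consecutive fares, and the convex envelope of $H$ on $[0,1]$ has finitely many edges.

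Let $-\rho_a$ be the slope of the envelope just left of $a$, if $a>0$. Let $-\rho_b$ be its slope just right of $b$, if $b<1$. Then $\rho_b<\rho<\rho_a$. Define
$$I_\rho=[(\rho+\rho_b)/2,\ (\rho+\rho_a)/2],$$
with left end $0$ if $b=1$ and right end $\infty$ if $a=0$.

Suppose $0<\rho<1$ and $K=\{u_0<\dots<u_{k+1}\}$ is finite. Put $q_j^+=-H'(u_j+)$ for $j\le k$ and $q_j^-=-H'(u_j-)$ for $j\ge1$. Concavity gives $q_j^+<\rho<q_j^-$. If $p$ attains $H(u_j)$ and $j\le k$, then $q_j^+\ge p(R>u_j)\ge H(u_j)>0$. Let
$$\lambda(q,\theta)=(1-q)e^{-\rho\theta}+qe^{(1-\rho)\theta}.$$
For $q\in(0,1)\setminus\{\rho\}$, let $\tau(q)=1/|\theta|$, where $\theta$ is the nonzero root of $\lambda(q,\theta)=1$. Let $\tau(1)=0$. For $k\ge1$, define
$$\kappa_j=\tau(q_j^+)+\tau(q_j^-),\qquad \Lambda=\max_{u\in K}\sum_{j=1}^k\kappa_j\,\gamma(u,u_j)>0.$$

**LEMMA 4:**

(i) Let $\rho\in[0,1]$. If $K=K_p$ for some $p$, or $K$ has exactly two points, then $\Gamma_N(x)\le C$ whenever $x/N\in I_\rho$.

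(ii) If $0<\rho<1$ and $K$ is finite with at least three points, then $w_N(x_N)=Ng-(\Lambda+o(1))\log N$.

(iii) If $0<\rho<1$ and $K$ is finite, then $s_N(x_N)=Ng-O(1)$.

**PROOF:** See Appendix A.

**THEOREM 3:** With finitely many fares, each $\rho\in(0,1)$ falls into exactly one of the following cases.

(i) $K=K_p$ for some $p$, or $K$ has exactly two points. Then $\Gamma_N(x_N)=O(1)$.

(ii) $K$ is finite with at least three points. Then $\Gamma_N(x_N)\sim\Lambda\log N$.

(iii) $|K|>0$ and $K\ne K_p$ for all $p$. Then the limit (4) is positive.

Moreover, $\sup_{N,x}\Gamma_N(x)<\infty$ if and only if every $\rho\in(0,1)$ is in case (i).

**PROOF:** The cases are exhaustive, because a singleton $K$ equals some $K_p$ and an infinite $K$ contains an interval. The three conclusions follow from Lemma 4 and Theorem 2. They also give necessity in the last assertion.

For sufficiency, note that $K=K_p$ always holds for some $p$ when $\rho\in\{0,1\}$. For $\rho=0$, take $p$ with $a\in K_p$ and use that $H_p$ is nonincreasing. For $\rho=1$, take $p$ with $b\in K_p$ and use that $H_p(u)+u$ is nondecreasing. The finitely many intervals $I_\rho$ belonging to edges of the envelope cover $[0,\infty)$, and Lemma 4(i) applies to each. □

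The next result shows that the unbounded cases require a coincidence between the fares and the uncertainty set.

**THEOREM 4:** Fix any nonempty closed set of probability vectors $(p_0,\dots,p_m)$. For Lebesgue-almost all fares $0<r_1<\dots<r_{m-1}<1$, we have $\sup_{N,x}\Gamma_N(x)<\infty$. The bound may depend on the set and the fares.

**PROOF:** The cases of Theorem 3 are unchanged by increasing affine maps of the fares. We may therefore let all of $r_0<\dots<r_m$ vary. Put
$$h_i(r)=H(r_i)=\min_p\sum_{l>i}p_l(r_l-r_i),$$
$$D_{ijk}=(r_k-r_j)h_i-(r_k-r_i)h_j+(r_j-r_i)h_k\qquad(i<j<k).$$
These functions are locally Lipschitz. At almost every $r$, all $h_i$ are differentiable, and every $D_{ijk}$ that vanishes has zero gradient. Fix such an $r$. The gradient of $h_i$ can then be computed from any minimizing $p$.

Suppose $K$ contains at most two fares. Then it is a point, two points or one fare interval. In the last case $K=K_p$ for any $p$ attaining $H$ at an interior point. So case (i) holds.

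Otherwise $K$ contains fares $a=r_i<r_j<r_k=b$, and $D=D_{ijk}$ vanishes. Let $p$ attain $h_i$. Then
$$0=\partial_iD=(r_k-r_j)\big(\rho-p(R>r_i)\big),\qquad 0=\partial_lD=(r_k-r_j)p_l\quad(i<l<j).$$
Thus $H_p$ has slope $-\rho$ on $[r_i,r_j]$, so $p$ also attains $h_j$. Using this $p$ for both gradients gives
$$0=\partial_lD=(r_i-r_j)p_l\qquad(j\le l<k).$$
Hence $p$ has no mass in $(a,b)$, and $K=K_p=[a,b]$. Every $\rho$ is in case (i), and Theorem 3 applies. □

**REMARK:** All our upper bounds on $s_N$ are bounds on $\inf_pv_N^p$. The results therefore also hold if the static controller is told Nature's choice.

## 6. ILLUSTRATION OF THE RESULTS

### 6.1. A Two-Class Example

After scaling, the example in [15, Section 6.1] has fares $(0,0.1,1)$ and two probability vectors, $(0.32,0.2,0.48)$ and $(0,0.55,0.45)$. Here $H(0)=0.5$, $H(0.1)=0.405$ and $H(1)=0$, so the envelope has two edges.

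At $\rho=0.95$, we have $K=\{0,0.1\}$. At $\rho=0.45$, the set $K=[0.1,1]$ equals $K_p$ for the second vector. By Theorem 3, the switching observed in [15] gains Nature only a bounded amount, whatever the horizon and capacity.

### 6.2. Mean-Variance Uncertainty

Let $\mathcal P$ consist of all distributions on $[0,1]$ with mean $\mu$ and variance $\nu$, where $0<\nu<\mu(1-\mu)$. Take $\rho=\mu$. For $u\in[0,1]$ we have $(R-u)^+\ge R(R-u)$, with equality exactly on $\{0,u,1\}$. The resulting three-point worst cases are those of [3].

It follows that $H_p(u)+\mu u\ge\mu^2+\nu$, with equality if and only if $p$ is supported on $\{0,u,1\}$. Solving for the three masses shows that such a $p$ exists exactly when $u$ lies in
$$K=\Big[\mu-\frac{\nu}{1-\mu},\ \mu+\frac\nu\mu\Big].$$
Each such $p$ has an atom at $u$, so $\ell=0$. Theorem 2 gives
$$\Gamma_N(\lfloor\mu N\rfloor)\sim\nu\sqrt{\frac{N}{2\pi\mu(1-\mu)}}.$$

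Now restrict rewards to a finite grid containing $0$, $1$ and at least three points of this interval. The bid price set consists of the grid points in the interval, so the price is logarithmic. This is consistent with Theorem 4, because the set of probability vectors now moves with the fares.

For instance, take $\mu=1/2$, $\nu=3/16$ and fares $0,\frac14,\frac12,\frac34,1$. Then $K=\{\frac14,\frac12,\frac34\}$. The unique worst case at $u_1=\frac12$ has masses $\frac38,\frac14,\frac38$ on $0,\frac12,1$, so $q_1^+=\frac38$ and $q_1^-=\frac58$. This gives $\kappa_1=1/\log(5/3)$ and
$$\Gamma_N(\lfloor N/2\rfloor)\sim\frac{\log N}{8\log(5/3)}.$$

## 7. CONCLUSIONS AND PERSPECTIVES

With finitely many fares, rectangularity typically costs only a constant, and the exceptions can be read from the bid price set. For general rewards, (4) determines the price up to $o(\sqrt N)$. We close with two directions for extending these results.

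### 7.1. Continuous Rewards

When (4) vanishes and rewards are continuous, orders other than those of Theorem 3 appear.

**THEOREM 5:** Let $\mathcal P$ be a finite set of distributions whose densities on $[0,1]$ lie between positive constants. If $0<\rho<1$ and $K$ has at least three points, then $\Gamma_N(x_N)=\Theta(N^{1/3})$.

**PROOF:** See Appendix B.

For $\rho=1/2$, the hypothesis holds for three such densities with different medians and the same conditional mean above the median. Each nominal model alone is within $O(\log N)$ of its fluid value. We do not classify all orders below $\sqrt N$.

### 7.2. Other Operators

Theorem 1 uses only that $H$ is nonincreasing and 1-Lipschitz with $H(1)=0$. With time-invariant data and rewards in $[0,1]$, it therefore also covers the inventory pricing, super-rationing and S-robust rationing recursions of [15]. The static problem for pricing involves censored observations and needs a different argument. Models with replenishment or several resources remain open.

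## APPENDIX A: PROOF OF LEMMA 4

### A.1. Reduction to Slopes in $[a,b]$

Fix $\delta_0>0$ smaller than $\rho_a-\rho$ and $\rho-\rho_b$, where these are defined. Write $y=x-\rho n$. Suppose functions $U_n$, for $n_0\le n\le N$, satisfy:

(a) $U_n(x)\le ng+\min(ay,by)$;

(b) $SU_n\ge U_{n+1}-\epsilon$;

(c) $\Delta U_n(x)$ is within $Ce^{-cn}$ of $a$ for $y\ge\delta_0n$, and of $b$ for $y\le-\delta_0n$.

We claim that
$$w_N(x)\ge U_N(x)-N\epsilon-\sqrt{n_0}-C'\qquad(x/N\in I_\rho),\tag{5}$$
where $C'$ does not depend on $n_0$ or $N$.

Put
$$Z_n(x)=U_n(x)-aE(x-B_n^{\rho_a})^+-(1-b)E(B_n^{\rho_b}-x)^+,$$
omitting terms with zero coefficient. Let $d=\Delta U_n(x)$, $\alpha=aP(B_n^{\rho_a}<x)$ and $\beta=(1-b)P(B_n^{\rho_b}\ge x)$. Then
$$SZ_n-Z_{n+1}=SU_n-U_{n+1}+\big[H(d-\alpha+\beta)-H(d)-\rho_a\alpha+\rho_b\beta\big].$$
The bracket is at least $-Ce^{-cn}$, by Hoeffding's inequality and the following three cases.

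- If $|y|\le\delta_0n$, both $\alpha$ and $\beta$ are exponentially small.
- If $y\ge\delta_0n$, both $\beta$ and $d-a$ are exponentially small, and $H(a-\alpha)\ge H(a)+\rho_a\alpha$.
- If $y\le-\delta_0n$, both $\alpha$ and $d-b$ are exponentially small, and $H(b+\beta)\ge H(b)-\rho_b\beta$.

The same supporting lines, together with (a) and Jensen's inequality, give
$$f_n(x)\ge ng+\min(ay,by)-a(x-\rho_an)^+-(1-b)(\rho_bn-x)^+\ge Z_n(x).$$
So $w_{n_0}\ge Z_{n_0}-\sqrt{n_0}$. Finally, $U_N-Z_N$ is bounded for $x/N\in I_\rho$, again by Hoeffding's inequality. Lemma 1 now gives (5).

### A.2. The Case $K=K_p$

Take $U_n(x)=ng+ay-(b-a)E(B_n^\rho-x)^+$. Then
$$\Delta U_n=a+(b-a)P(B_n^\rho\ge x)\in K_p,\qquad U_{n+1}=U_n+g-\rho\Delta U_n.$$
Thus $U_n$ solves both (1) and the nominal recursion for $p$, and $U_0\ge v_0^p$. Conditions (a)–(c) hold with $n_0=\epsilon=0$. Therefore
$$U_N-C\le w_N\le s_N\le v_N^p\le U_N\qquad(x/N\in I_\rho).\tag{6}$$

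### A.3. Lower Bound for Finite $K$

Let $K=\{u_0<\dots<u_{k+1}\}$ with $k\ge0$. This forces $0<\rho<1$. Choose $\theta_j^\pm>0$ with $1/\theta_j^\pm>\tau(q_j^\pm)$, so that $\lambda(q_j^\pm,\pm\theta_j^\pm)<1$.

Choose a small $r>0$ such that $\lambda(q,\pm\theta_j^\pm)<1$ whenever $-q$ is the slope of the chord of $H$ from $u_j$ to $u_j\pm h$, with $0<h<r$. Let $\eta>0$ be the minimum of $G$ over points of $[a,b]$ at distance at least $r$ from $K$. On $[u_j,u_{j+1}]$ put
$$\omega(u)=\min\{\theta_j^+(u-u_j),\ \eta,\ \theta_{j+1}^-(u_{j+1}-u)\}.$$
On $[a,b]$ define
$$\varphi(u)=\int_a^b\frac{\gamma(u,v)\,dv}{\max(\omega(v),1/N)}=\log N\sum_{j=1}^k\Big(\frac1{\theta_j^+}+\frac1{\theta_j^-}\Big)\gamma(u,u_j)+O(1).\tag{7}$$
The estimate holds because $\gamma(u,\cdot)$ is 1-Lipschitz and vanishes at $a$ and $b$.

Let $W=\varphi^*$, $V=W'$ and $U_n(x)=ng+W(x-\rho n)$. Condition (a) holds because $\varphi(a)=\varphi(b)=0$.

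We verify (b) with $\epsilon=C/N$. Since $\omega$ is Lipschitz, $\log\max(\omega(V),1/N)$ is Lipschitz in $y$, uniformly in $N$. If $\omega(V)\le1/N$ somewhere on the window, then $|V'|\le C/N$ on the whole window, and (2) suffices.

Otherwise $V'=-\omega(V)$ on the window, and both $V$ and $d$ lie in one interval $(u_j,u_{j+1})$. If $\operatorname{dist}(d,K)\ge r$, then $G(d)\ge\eta\ge|V'|$, and (2) again suffices.

If $d-u_j<r$, write $G(d)=(\rho-q)(d-u_j)$, $\tilde V=V-u_j$ and $\theta=\theta_j^+$. Since $-\tilde V'\le\theta\tilde V$,
$$\hat SW(y)-W(y)=(1-q)\int_0^\rho\tilde V(y+h)\,dh-q\int_0^{1-\rho}\tilde V(y-h)\,dh\ \ge\ \tilde V(y)\frac{1-\lambda(q,\theta)}\theta\ \ge\ 0.$$
If $u_{j+1}-d<r$, the same calculation with $\tilde V=u_{j+1}-V$ and $\theta=\theta_{j+1}^-$ gives the lower bound $\tilde V(y)(1-\lambda(q,-\theta))/\theta\ge0$.

For (c), choose $r'>0$ so that $\omega$ is linear within $r'$ of $a$ and within $r'$ of $b$. We have $V(y_0)=a+r'$ at $y_0=\varphi'(a+r')\le\max\varphi/r'$. Beyond $y_0$, we have $V(y)-a\le e^{-\theta_0^+(y-y_0)}$. The other tail is symmetric. So (c) holds with $n_0=\lceil2\max\varphi/(r'\delta_0)\rceil$.

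By (5), for large $N$ and $x/N\in I_\rho$,
$$w_N(x)\ge Ng+\min(ay,by)-\max\varphi-C(1+\sqrt{\max\varphi}).$$
If $k=0$, then $\max\varphi=O(1)$, while $s_N(x)\le f_N(x)\le Ng+\min(ay,by)$. Together with (6), this proves Lemma 4(i). If $k\ge1$, letting $1/\theta_j^\pm\downarrow\tau(q_j^\pm)$ in (7) gives the lower bound in Lemma 4(ii).

### A.4. Upper Bound for Finite $K$

Let $k\ge1$ and $0<\delta<1/3$. Put
$$\varphi=(1-3\delta)\log N\sum_{j=1}^k\kappa_j\gamma(\cdot,u_j).$$
Then $\varphi^*(y)=\min_{0\le j\le k+1}\{u_jy-\varphi(u_j)\}$. For $1\le j\le k$, the $j$th line attains this minimum on an interval of the form
$$J_j=\big[y_j-(1-3\delta)\tau(q_j^+)\log N,\ \ y_j+(1-3\delta)\tau(q_j^-)\log N\big].$$
Now take $\theta_j^\pm=(1+\delta)/\tau(q_j^\pm)$, and define
$$e_j(y)=N^{\delta-1}\big(e^{-\theta_j^+(y-y_j)}+e^{\theta_j^-(y-y_j)}\big),\qquad L_j(y)=u_jy-\varphi(u_j)-\min(e_j(y),1).$$
Omit the second exponential if $q_j^-=1$.

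Within any fixed distance of $J_j$, we have $cN^{\delta-1}\le e_j\le CN^{-\delta}$. There, for large $N$, the difference $d$ of $L_j$ lies in a fare interval adjacent to $u_j$. Concavity gives $G(d)=(\rho-q)(d-u_j)$ for some $q\in[q_j^+,q_j^-]$. Hence
$$\hat SL_j(y)=u_jy-\varphi(u_j)-(1-q)e_j(y+\rho)-qe_j(y+\rho-1).$$
This averaging multiplies the first exponential by $\lambda(q,\theta_j^+)\ge\lambda(q_j^+,\theta_j^+)>1$. It multiplies the second by $\lambda(q,-\theta_j^-)\ge\lambda(q_j^-,-\theta_j^-)>1$. Thus $\hat SL_j\le L_j-\epsilon$ there, with $\epsilon=cN^{\delta-1}$. We use this within distance $1/r_*$ of $J_j$, where $r_*=\min_j(u_{j+1}-u_j)$.

Put
$$W_n(y)=\min\Big\{ay,\ by,\ \min_{1\le j\le k}L_j(y)+(N-n)\epsilon\Big\}.$$
If the term containing $L_j$ attains $W_{n+1}(y)$, then $u_jy-\varphi(u_j)\le\varphi^*(y)+1$. So $y$ is within $1/r_*$ of $J_j$, and $\hat SW_n(y)\le W_{n+1}(y)$. The same inequality holds if $ay$ or $by$ attains the minimum, because $\hat S$ fixes these lines.

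Since $N\epsilon=cN^\delta$, we have $W_0\ge\min(y,0)$ for large $N$. Also $W_N\le\varphi^*$. Lemma 1 gives
$$w_N(x_N)\le Ng-(1-3\delta)\Lambda\log N+1.$$
Letting $\delta\downarrow0$ completes Lemma 4(ii).

### A.5. The Static Value for Finite $K$

Each $K_p$ is empty or a single fare. So $\mathcal P$ is covered by the interiors of finitely many closed neighborhoods $\mathcal Q$ of two kinds.

A *slack* set has a strictly larger value of $g$. By Lemma 1(ii),
$$w_n^{\mathcal Q}(x)\ge(g+c)n-|x-\rho n|-\sqrt n.$$

A *tight* set is a neighborhood of some $p'$ with $K_{p'}=\{u\}$, small enough that
$$p(R>u)\le\rho-c\quad\text{and}\quad p(R\ge u)\ge\rho+c\qquad(p\in\mathcal Q).$$
Then $u$ is the unique minimizer of $H_p(v)+\rho v$ for every $p\in\mathcal Q$. Applying (6) to $\mathcal Q$ gives, for $x/n$ near $\rho$,
$$w_n^{\mathcal Q}(x)\ge ng+u(x-\rho n)-C.\tag{8}$$

Use the following policy. In period $t\le t_0$, accept if the reward exceeds $\hat u_t$. Here $\hat u_t$ is the smallest minimizer of $H_{\hat p}(v)+\rho v$ for the empirical distribution $\hat p$ of the earlier rewards, and $\hat u_1=0$. Afterwards, select a set by Lemma 3 and follow its rectangular policy. A wrong selection costs $O(1/N)$ in expectation.

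If the true $p$ lies in no tight set, the expected revenue is at least $Ng$ for large $N$. Otherwise let $u$ be the unique minimizer for $p$. Hoeffding's inequality gives $P(\hat u_t\ne u)\le2e^{-2c^2(t-1)}$. Hence the revenue $Y$ and the sales $Z$ of the first $t_0$ periods satisfy
$$E(Y-uZ)\ge t_0H_p(u)-C\ge t_0(g-\rho u)-C.$$
For large $N$, every set containing $p$, tight or slack, satisfies (8) with this $u$ at $n=N-t_0$ and $x=x_N-Z$. Adding the two bounds cancels $Z$ and gives expected revenue at least $Ng-C$, uniformly in $p$. Since $s_N(x_N)\le Ng$, Lemma 4(iii) follows. □

## APPENDIX B: PROOF OF THEOREM 5

Each $H_p(u)+\rho u$ has an interior minimizer and a second derivative between positive constants. So $K$ is finite, and on $[0,1]$
$$c\operatorname{dist}(u,K)^2\le G(u)\le C\operatorname{dist}(u,K)^2.$$

*Static value.* We recall the standard logarithmic estimate for a known distribution (compare [4, 10]). By strong convexity, $g_p(z)=\min_{u\in[0,1]}\{uz+H_p(u)\}$ has a Lipschitz derivative on $\mathbb R$. Put $F_n(x)=ng_p(x/n)$. For $q=x/(n+1)\in[0,1]$,
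$$F_n(x)+H_p(\Delta F_n(x))\ge g_p(q)+(1-q)F_n(x)+qF_n(x-1)\ge F_{n+1}(x)-C/n.$$
For other $x$, the function $F_n$ solves the recursion exactly. Hence $v_N^p(x_N)\ge Ng-C\log N$. Lemma 3, applied to singletons, gives $s_N(x_N)=Ng-O(\log N)$.

*Lower bound on $w_N$.* Let $\varphi''=-1/(\epsilon+G)$ on $[0,1]$, with $\varphi(0)=\varphi(1)=0$. Then $\max\varphi=O(\epsilon^{-1/2})$ and $W=\varphi^*\le\min(y,0)$. Since $G$ is 1-Lipschitz, so is $\log(\epsilon+G(W'))$. Hence $|W''|\le e(\epsilon+G(d))$ on the window. As $e\sigma^2/2<1$, (2) gives $\hat SW\ge W-\epsilon$. Taking $\epsilon=N^{-2/3}$ yields $w_N(x_N)\ge Ng-CN^{1/3}$.

*Upper bound on $w_N$.* Choose $u\in K\cap(a,b)$. For a small constant $c_1$, put $D=(\sigma^2c_1N/4)^{1/3}$, $\omega=c_1/D^2$ and
$$W_n(y)=\min\{ay,\ by,\ uy-nD/N-\min(\omega y^2/2,1)\}.$$
If the third term attains $W_{n+1}(y)$, then $|y|+1\le CD$, with $C$ independent of $c_1$ once $D\ge1$. For small $c_1$, that term is a parabola on the window, and $G(d)\le C\omega^2D^2\le\sigma^2\omega/4$. By (2), $\hat S$ lowers it by at least $\sigma^2\omega/4=D/N$. Since $\hat S$ fixes the other two terms, $\hat SW_n\le W_{n+1}$ everywhere. Also $W_0\ge\min(y,0)-1$, so Lemma 1 gives $w_N(x_N)\le Ng-D+1$. □
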